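# A constant-factor approximation for traffic coordination at any agent density on bounded-degree networks with short detours

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of agents must reach their destinations on a guidepath network in minimum time, and an agent may enter only a zone that is already vacant. Daugherty, Reveliotis and Mohler proposed Lagrangian relaxation as a source of bounds and near-optimal schedules for such problems. We carry out this program, with guarantees, for agents that can reverse direction and can temporarily leave their destinations. On every bounded-degree network in which each zone can be bypassed by a detour of bounded length, we approximate the minimum makespan within a constant factor, in expected polynomial time. No assumption is made on the number or the placement of the agents. The algorithm rounds a new relaxation that routes the vacancies as well as the agents. When the $n$ zones are the edges of a bounded-degree network that is not a cycle and has every edge on a cycle of bounded length, this relaxation has a constant gap, whereas the original coupling constraints can leave a gap of $\Omega(\sqrt n)$. We also show that the worst-case makespan on a bounded-degree expander with $h$ vacancies is $\Theta((n/h)\log n)$, for $h$ between a constant and $n/2$.

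## 1 Introduction

The problem studied in this paper is the following. A network is divided into zones, each holding at most one agent. In one time step, any number of agents may advance to neighboring zones, provided that these zones were vacant when the step began. All agents must be brought to their destinations, and the time needed, the "makespan", is to be minimized. These rules describe zone-controlled vehicle systems and the transport of ions in a quantum processor [3]. On a grid, they define a sliding-tile puzzle with several blanks and parallel moves.

Daugherty, Reveliotis and Mohler [3] formulated a problem of this kind as an integer program and studied its Lagrangian dual. They had two uses for the dual in mind: (i) to bound the optimal makespan, and (ii) to guide the construction of near-optimal schedules. They obtained no guarantee for either use. On their benchmark the bound is 12 against an optimum of 16, and the routes selected by the dual cannot be assembled into a feasible schedule.

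Dense traffic poses a particular difficulty. Every move needs a vacancy, so the vacancies act as a fleet of servers that must travel to the work and share it. They may be plentiful in one region and absent from another, and each one displaces the agents along its way. Distances and congestion alone therefore say little about the makespan.

We obtain both (i) and (ii), up to constant factors, by treating the vacancies explicitly as servers. Our results concern networks of bounded degree, and agents that can reverse and can temporarily leave their destinations.

- If every zone can be bypassed by a detour of bounded length, the makespan of **every feasible instance** can be approximated within a constant factor (Theorem 4.9). This covers grids with any number of blanks.
- If, in addition, every zone is close to three mutually adjacent zones, a polynomial-size linear relaxation determines the makespan within a constant factor (Theorem 4.7). In the model of [3], where zones are edges, every junction provides three such zones.
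- If only the length of the corridors is bounded, so that trees are allowed, the same relaxation is accurate up to a constant factor and an additive term. That term measures how far a vacancy must look to find a fixed number of others (Theorem 4.7).

To our knowledge, no constant-factor guarantee for arbitrary instances and arbitrary numbers of vacancies was known under these motion rules, even on grids.

The paper is organized as follows. Section 2 describes the problem and the network classes. Section 3 introduces the relaxation and rounds it to a combinatorial "plan". Section 4 converts plans into schedules and proves the main theorems. Section 5 presents two examples: the gap left by the original constraints, and routing on expanders. Section 6 positions the results in the literature, and Section 7 concludes.

## 2 The considered scheduling problem: Detailed description and network classes

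### 2.1 A detailed description of the problem

The zones are the vertices of a connected graph $H=(V,E)$ with $n$ vertices and maximum degree at most $\Delta$. We assume throughout that $H$ is neither a path nor a cycle. When the zones are the edges of a guidepath network $G$, the graph $H$ is the line graph of $G$.

The agents $a$ have distinct starting zones $s_a$ and distinct destinations $d_a$. In each step, an agent either stays or enters an adjacent zone that was vacant at the beginning of the step. No two agents enter the same zone. We write $w^*$ for the least number of steps after which all agents are at their destinations. We let $Z$ be the set of initially vacant zones, and we set $S=\{s_a: s_a\ne d_a\}$, which we assume to be nonempty.

The motion rules are Constraints (6) and (7) of [3], imposed here on all zones, destinations included. We omit Constraint (4) of [3], which freezes an agent at its destination. Frozen agents would act as arbitrary obstacles and void any assumption on the network. Agents may reverse, as in the example of [3]. Charging one step for a reversal changes the makespan by at most a constant factor.

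It is convenient to place a *blank* on each vacant zone and to call both agents and blanks *pebbles*. A *move* exchanges the pebbles at the ends of an edge, at least one of them a blank, and a step is a set of disjoint moves. Exchanging two blanks has no physical effect. A schedule *carries out* the permutation $\pi$ of $V$ if the pebble starting at $v$ ends at $\pi(v)$. A permutation *solves* the instance if $\pi(s_a)=d_a$ for all $a$. Every schedule can be run backwards.

### 2.2 The network classes

We say that $H$ has *corridor length* at most $\ell$ if no path of more than $\ell$ zones consists entirely of zones of degree at most two. It has *detour length* at most $\lambda$ if any two neighbors of any zone $v$ are joined by a path of at most $\lambda$ edges that avoids $v$. We consider three classes, each with a *crew size* $\kappa$.

| Class | Condition on $H$ | $\kappa$ |
|---|---|---|
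| (A) | corridor length at most $\ell$ | $\ell+3$ |
| (B) | detour length at most $\lambda$ | $2$ |
| (C) | as in (B), and every zone is within distance $\lambda$ of a triangle | $1$ |

Rectangular grids with both sides at least three belong to (B), with $\lambda=4$. If $G$ is connected and not a cycle, and each of its edges lies on a cycle of length at most $\lambda$, then its line graph belongs to (C). Indeed, such a cycle provides the detour, and it contains a vertex at which three edges meet.

The *crew radius* $\rho$ of an instance with $|Z|\ge\kappa$ is the least $r$ such that every $z\in Z$ has at least $\kappa$ zones of $Z$, itself included, within distance $r$. In class (C), $\rho=0$.

Unless stated otherwise, constants and $O(\cdot)$ depend only on $\Delta$ and on $\ell$ or $\lambda$. An *absolute* constant depends on none of these. Networks of bounded size can be solved exactly by enumeration, so we take $n$ to exceed a suitable constant.

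### 2.3 Local rearrangements

We use two classical results.

- **Kornhauser, Miller and Spirakis** [10] (see also [15, Theorem A]). A *$k$-isthmus* is a path of $k$ cut vertices whose edges are bridges and whose inner vertices have degree two. On a connected graph that is not a cycle, with $k\ge2$ vacancies and no $k$-isthmus, all placements of the agents are mutually reachable. On any $n$-vertex graph, a reachable placement can be reached in $O(n^3)$ moves.
- **Wilson** [21]. Consider one vacancy on a 2-connected graph, other than a cycle and one triangle-free graph on seven vertices. Every even permutation that fixes the vacancy can be carried out. If the graph is not bipartite, every permutation can.

In each of our classes, therefore, every instance with $|Z|\ge\kappa$ is feasible and has $w^*=O(n^3)$. The next lemma is a local form of this fact.

**Lemma 2.1.** *Let $U$ be a connected set of $O(1)$ zones that contains $\kappa$ designated blanks. Every permutation supported on $U$ can be carried out, up to the order of these blanks, by $O(1)$ moves that each involve a designated blank. In class (B), one designated blank suffices for the even permutations that fix its zone.*

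*Proof:* Treat all other pebbles as agents. It suffices to find a subgraph $H'$ of bounded size that contains $U$ and satisfies the hypotheses above, since $H'$ has only a bounded number of placements.

In all three classes, every zone is within bounded distance of a zone of degree at least three. Enlarge $U$ to a bounded connected set of at least eight zones that contains such a zone and its neighbors. In class (C), include a triangle as well.

In class (A), let $H'$ consist of all edges with an end in $U$. Its cut vertices lie in $U$, where degrees are the same as in $H$. A $\kappa$-isthmus would thus give $\ell+1$ consecutive zones of degree two in $H$, which is impossible.

In classes (B) and (C), add to $H[U]$ a detour for each of its two-edge paths. Any two incident edges of $H[U]$ then lie on a common cycle, so the resulting graph $H'$ is 2-connected. □

## 3 A relaxation that accounts for the vacancies, and its rounding

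### 3.1 The proposed relaxation and the corresponding dual problem

A *walk* is a sequence of vertices in which consecutive entries are equal or adjacent. Its *size* is its number of entries. The *load* of a family of walks at $v$ is the total number of occurrences of $v$, counted with weights if the family is weighted. A family is *$K$-bounded* if all sizes and loads are at most $K$.

Fix a horizon $T\ge1$. The relaxation assigns to every pebble a probability distribution on the walks $(v_0,\dots,v_T)$ that begin at its initial zone. The walks of agent $a$ must end at $d_a$. Let $y(e)$ be the expected total number of traversals of the edge $e$ by blanks. The constraints are:

- **(R1)** For every zone and time, the probabilities that the various pebbles are there sum to one.
- **(R2)** The expected number of traversals of each edge $e$ by agents is at most $y(e)$.
- **(R3)** For every $X\subseteq V\setminus Z$ that meets $S$, the edges leaving $X$ have total $y$-value at least one.

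A schedule of length $T$ satisfies all three constraints. For (R3), note that some blank must travel from $Z$ to each zone of $S$. Hence the least feasible horizon $w_R$ satisfies $w_R\le w^*$.

The distributions can be written as flows in the time-expanded graph. By the max-flow min-cut theorem, (R3) asks, for each $s\in S$, for a unit flow from $Z$ to $s$ within the capacities $y$. So the relaxation is a linear program of size polynomial in $n$ and $T$.

It also retains the separability exploited in [3]. Dualizing (R1), (R2) and these capacity constraints leaves one shortest-path problem for each pebble and one for each $s\in S$. The horizon is infeasible exactly when the resulting dual function takes a positive value.

### 3.2 Supplied loads and plans

The next definition says that servers stationed on $R$ can do the work $f$ in time $K$.

A function $f:V\to[0,K]$ is *$K$-supplied from $R$* if there is a nonnegatively weighted family of walks, each starting in $R$ and of size at most $K$, such that:

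1. the weight starting at each zone is at most $K$;
2. the load is at most $K^2$ everywhere;
3. the weight ending at each $v$ is $f(v)$.

Four properties follow directly.

- **(S1)** Decreasing $f$ or increasing $K$ preserves supply. If $f_i$ is $K_i$-supplied for $i=1,2$, then $f_1+f_2$ is $(K_1+K_2)$-supplied.
- **(S2)** Let $f$ be $O(K)$-supplied. Transport its mass along weighted walks of size $O(K)$ and load $O(K^2)$, obtaining $f'=O(K)$. Then $f'$ is $O(K)$-supplied: append the transport walks to the supply walks.
- **(S3)** Say that $R'$ *reaches* $R$ if there is an $O(K)$-bounded family of walks from $R'$, one ending at each zone of $R$, with $O(1)$ starting at each zone. Then $O(K)$-supply from $R$ implies $O(K)$-supply from $R'$: prepend these walks, each of which carries weight $O(K)$.
- **(S4)** Consider a $K$-bounded weighted family that starts in $R$, with weight at most one starting at each zone. Its load is $K$-supplied from $R$ by the prefixes of its own walks. Weight $O(1)$ per zone gives $O(K)$-supply.

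A *$K$-plan for $\pi$ from $R$* consists of:

- a walk $P_v$ of size at most $K$ from $v$ to $\pi(v)$, for every $v$ moved by $\pi$; and
- a set $F\subseteq V$ that contains all moved zones, such that every component of $H[F]$ meets $R$.

We require that the load of the walks $P_v$, plus the indicator $\mathbf 1_F$, be $K$-supplied from $R$.

**Lemma 3.1.**

*(a) The inverse of a permutation with an $O(K)$-plan from $R$, and the product of two such permutations, have $O(K)$-plans from $R$.*

*(b) The permutation carried out by a schedule of $O(K)$ steps has an $O(K)$-plan from the zones that are vacant at its start.*

*(c) If $R'$ reaches $R$, an $O(K)$-plan from $R$ yields an $O(K)$-plan from $R'$.*

*Proof:* For (a), reverse or concatenate the walks, unite the sets $F$, and use (S1).

For (b), take the trajectories of the moved pebbles with all waiting removed, and let $F$ be the set of zones visited by blanks. Every move at $v$ has a blank at $v$ just before or just after it. So the function to be supplied is at most a constant times the load of the blank trajectories, and (S4) applies.

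For (c), add the connecting walks to $F$, and use (S3) and (S4). □

We shall use the rounding theorem of Karp et al. [9] in the following form, as in [18].

> **Rounding theorem.** Consider finitely many random vectors, each with an explicitly given finite support of nonnegative vectors of $\ell_1$-norm at most $t$. In polynomial time one can choose a value from each support so that the sum exceeds its expectation by at most $t$ in every coordinate.

Its first consequence is that large pieces of work can be given their own servers.

**Lemma 3.2.** *In any graph, let $f_1+\dots+f_m$ be $K$-supplied from $R$, and let each $f_i$ have total mass at least $\varepsilon K$. Then there is a $(1/\varepsilon+4)K$-bounded family of walks $W_1,\dots,W_m$, where $W_i$ leads from $R$ to the support of $f_i$, such that at most $1/\varepsilon+4/3$ of them start at any vertex. For $\varepsilon=2$, their starting vertices are distinct.*

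*Proof:* Divide the supply among the $f_i$, and normalize each share to a probability distribution on walks. The expected load is at most $K/\varepsilon$. The expected number of starts at a vertex is at most $1/\varepsilon$.

Associate with each walk the vector that lists its load and then $3K$ times the indicator of its starting vertex. This vector has norm at most $4K$. The rounding theorem gives both bounds, and $1/2+4/3<2$. □

### 3.3 From a fractional solution to a plan

**Proposition 3.3.** *From a solution of (R1)–(R3) with horizon $T$, one can compute in polynomial time a permutation that solves the instance, together with an $O(T)$-plan for it from $Z$.*

*Proof:* Put $K=2(T+1)$ and $Y(v)=\sum_{e\ni v}y(e)$. Then $Y$ is at most twice the expected load of the blank walks. By (R1), (S4) and (S1), it is $K$-supplied from $Z$.

*Walks for the blanks.* By (R1), the blank walks form a flow with unit vertex capacities in the time-expanded graph. It leads from $Z$ to the zones that are not destinations. Take an integral flow of the same value. Its walks define $\pi$ on $Z$, and their load is $K$-supplied by (S4).

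*Walks for the agents.* For the agents starting in $S$, shortcut every walk to a simple path. By (R2), the expected load of these paths is at most $Y$.

For $Y(v)>0$, let $\mu_v$ be the part of the supply of $Y$ that ends at $v$, normalized to weight one. For a path $P$, put $\mu_P=\sum_{v\in P}\mu_v$. Associate with $P$ a vector with three blocks:

- the load of $P$;
- the weight of $\mu_P$ starting at each zone;
- the load of $\mu_P$, divided by $K$.

Each block has norm at most $K$, and the expected sum over the agents is at most $K$ in every coordinate. The rounding theorem selects one path per agent with all coordinates of the sum at most $4K$. The selected families $\mu_P$ show that the load of these paths is $4K$-supplied.

*The set $F$.* By (R3), $Y(s)\ge1$ for $s\in S$. In particular, every $s\in S$ is within distance $T$ of $Z$.

Call the zones of $S\cup Z$ *terminals*. We maintain disjoint connected *groups*, initially the single terminals. A group is *open* if it avoids $Z$ and has fewer than $T$ zones. In round $t=1,\dots,T$, repeat the following as long as possible:

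> Choose an open group $C$ and a path of at most $t$ edges from a terminal of $C$ to a terminal outside $C$. Follow the path from its last zone in $C$ to the next zone that belongs to a group. Merge $C$, that group, and the at most $t-1$ *new* zones between them.

After round $T$, no group is open. We claim that the indicator of the new zones is $O(T)$-supplied.

At the end of round $t$, including the initial state $t=0$, the terminals of an open group are at distance more than $t$ from all other terminals. So the balls of radius $\lfloor t/2\rfloor$ around the terminal sets of the open groups are disjoint and avoid $Z$. By (R3), $Y$ has mass at least one on the outermost layer of each ball. Issue to the group a *coin*: a nonnegative function of total mass one, supported on this layer and bounded by $Y$.

A zone of this layer is at distance exactly $\lfloor t/2\rfloor$ from $S\cup Z$. This allows only two values of $t$, so all coins together sum to at most $2Y$.

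During round $t$, every open group holds $t$ coins. To maintain this, the chosen group $C$ spends one coin on each new zone and discards the rest. If the merged group is open, its other constituent was open too, and the merged group keeps the coins of that constituent.

Transport a spent coin along shortest paths to the terminals at the center of its ball. From there, take it along simple paths through $C$ and the new zones to its target. These walks have size $O(T)$.

Their first parts have load at most $T+1$, since the balls of each round are disjoint. For their second parts, a zone is used in at most $T$ mergers: once as a new zone, and otherwise only when its group is open and grows. Each merger transports at most $T$ units. The total load is thus $O(T^2)$, and (S2) proves the claim.

We have $\mathbf 1_S\le Y$, and $\mathbf 1_Z$ is supplied by one-vertex walks. Hence the indicator of the union of all groups is $O(T)$-supplied. Every group that avoids $Z$ has at least $T$ zones, so Lemma 3.2, with constant $\varepsilon$, joins these groups to $Z$. The load of the joining walks is $O(T)$-supplied by (S4). Let $F$ be the union of the groups and these walks. □

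## 4 Converting a plan into a schedule

### 4.1 Timetables with bounded occupancy

A *timetable* specifies the positions of a set of travelers on a graph over time. In each step, a traveler stays or crosses an edge, and several travelers may share a vertex. We need to bound the number that do so by an *absolute* constant.

We use the theorem of Leighton, Maggs and Rao [11] in the form proved in [17, Section 4], made algorithmic by [14].

> **Packet routing theorem.** Given simple directed paths with length and edge congestion at most $K$, one can find in expected polynomial time a packet schedule of length at most $cK$, with $c$ absolute, in which at most $c$ packets cross an edge in one step and no packet waits more than one step at an inner vertex of its path.

**Lemma 4.1.** *Travelers can follow a $K$-bounded family of simple paths in $O(K)$ steps so that, at any time, a vertex holds at most $c_0$ travelers for which it is an inner vertex. The constant $c_0$ is absolute.*

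*Proof:* Replace each vertex $v$ by an arc $v^-v^+$, and each edge $uv$ by the arcs $u^+v^-$ and $v^+u^-$. Apply the packet routing theorem. A traveler starts at its origin and is placed at $v$ when its packet crosses $v^-v^+$. It stays at an inner vertex for at most four steps, so $c_0=4c$ suffices. □

A server that performs many tasks may return to one vertex many times, so its tour is not a simple path. The next lemma handles such tours when their compulsory stops are spread out.

**Lemma 4.2.** *Consider a $K$-bounded family of closed walks with distinct starting vertices ("homes"), in a graph of maximum degree at most $D$. Some entries of the walks are marked as stops, at most $q$ in total at each vertex. There is a timetable of length $O_{D,q}(K)$ in which each traveler starts at home, visits its stops in order and returns, and no vertex ever holds more than $c_1=c_0+25$ travelers.*

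*Proof:* We may assume that $D\ge2$ and that $K$ is large in terms of $D$ and $q$. Count the first and last entries as stops, and shortcut each walk to a simple path between consecutive stops.

Put $L=\lfloor\frac14\log_DK\rfloor$, and cut each walk into blocks of $L$ edges, the last possibly shorter. A block is *special* if it contains a stop, and *plain* otherwise. A plain block has $L+1$ distinct vertices.

A vertex $v$ lies on at most $2K$ plain blocks. A special block through $v$ has a stop within distance $L$ of $v$. So there are at most $2(q+2)D^{L+1}=O(K^{1/4})$ such blocks.

Give each traveler an independent uniform delay $\delta\in\{1,\dots,\lceil\beta K/L\rceil\}$, where $\beta=2eD^{48}$. Assign its $i$-th block to *frame* $\delta+i$. There are $O(K/L)$ frames.

For a fixed vertex and frame, the numbers of plain and of special blocks are each a sum of independent indicators. Their means are at most $2L/\beta$ and $K^{-1/2}$, respectively. Such a sum with mean $\mu$ reaches $k$ with probability at most $\mu^k/k!$. Hence
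$$\Pr[\text{at least }L\text{ plain blocks}]\le(2e/\beta)^L\le K^{-6},\qquad \Pr[\text{at least }12\text{ special blocks}]\le K^{-6}.$$
Each of these events involves at most $K$ delays, and each delay affects $O(K^2)$ events. By the algorithmic Local Lemma [14], we can find delays for which none of them occurs.

In each frame, Hall's theorem now gives the plain blocks distinct representative vertices. Let the *entry* and the *exit* of a plain block both be its representative. Let those of a special block be its first and last vertices. Process each frame in two phases.

1. Travelers with a special block traverse it, while all others wait.
2. Every traveler with blocks in this frame and the next goes from the exit of the former to the entry of the latter. It uses a simple path inside the two blocks. These paths form an $O(L)$-bounded family, and we apply Lemma 4.1.

First and last blocks are special, so all other travelers are at home. In phase 1, a vertex holds at most 13 travelers. In phase 2, it holds at most $c_0$ in transit, 12 at an exit, 12 at an entry, and one at home. All stops are visited in order, and the total time is $O(K/L)\cdot O(L)$. □

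### 4.2 Cells, crews, and the two basic maneuvers

Put $b=3(\kappa+1)c_1$. Partition $V$ into connected *cells* of between $b$ and $(\Delta+1)b$ zones. To do so, repeatedly remove a minimal subtree with at least $b$ vertices from a rooted spanning tree, and merge the remainder with an adjacent cell.

The *cell graph* $\Gamma$ records which cells are adjacent. Its maximum degree $D$ is bounded in terms of $b$ and $\Delta$. The choice of $b$ is not circular, because $c_1$ does not depend on $D$. An $O(K)$-bounded family in $H$ projects to an $O(K)$-bounded family in $\Gamma$, and supplies project in the same way.

A *local operation* is a sequence of $O(1)$ moves within bounded distance of a cell, whose net effect is confined to that cell and one neighboring cell. Any $O(1)$ local operations per cell can be performed in $O(1)$ steps. Indeed, color the cells with $O(1)$ colors so that cells of equal color are far apart, and treat the colors in turn.

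The first maneuver relocates blanks without regard for the other pebbles.

**Lemma 4.3.** *Suppose that some chosen blanks are joined to distinct target zones by an $O(K)$-bounded family of walks. Suppose also that each cell contains at most $\kappa$ of their origins and at most $\kappa$ of their targets. Then a schedule of $O(K)$ steps brings each chosen blank to its target.*

*Proof:* Within a bounded connected set, the chosen blanks can be brought to any prescribed distinct zones in $O(1)$ moves. To see this, take a leaf of a spanning tree. If it is prescribed for a blank, walk that blank to it. Otherwise, slide a nearest unchosen pebble to it, through chosen blanks only. Delete the leaf and repeat.

Now project the walks to $\Gamma$, shortcut them, and apply Lemma 4.1. A cell holds at most $c_0+2\kappa$ travelers at any time. While the passages of one timetable step are performed in any order, it holds at most $2(c_0+2\kappa)\le b$. So each passage is a local operation that leaves the other chosen blanks in place. A last operation in each cell puts the blanks on their targets. □

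The second maneuver permutes selected pebbles and restores all others. A set of *depots* is a set $R$ of zones in distinct cells. Each depot $r$ has a *crew* of $\kappa$ blanks in its cell, one of them on $r$. We do not distinguish the members of a crew from each other.

**Lemma 4.4.** *Let some depots be active, with their crews in place, and give each of them a list of cyclic permutations of zones. Suppose that:*

*(i) all these cycles are disjoint, avoid the active crews, and together involve at most three zones of any cell;*

*(ii) there is an $O(K)$-bounded family of closed walks in $\Gamma$, one from the cell of each active depot, that visits in turn, for each cycle $(v_0\,v_1\cdots v_k)$ on its list, the cells of $v_0,v_1,\dots,v_k,v_0$.*

*Then the product of the cycles can be carried out in $O(K)$ steps.*

*Proof:* In the cell of each active depot $r$, choose a zone $t_r$ outside the crew and the cycles. The crew and the pebble on $t_r$ form a *unit*. Mark the pebbles of the units and those on the zones of the cycles. Apply Lemma 4.2 to the walks, with the visits in (ii) as stops.

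We first define an auxiliary schedule $\Sigma$. When a traveler passes to an adjacent cell, exchange its unit with $\kappa+1$ unmarked pebbles of that cell. This is a local operation by Lemma 2.1, with the crew as the designated blanks. There are enough unmarked pebbles, since at most $2c_1$ units use a cell during one timetable step. Thus $\Sigma$ has $O(K)$ steps. It scrambles the unmarked pebbles, but each of its operations fixes the zones of the cycles.

Obtain $\Sigma'$ from $\Sigma$ by inserting one local operation at every stop. If the stop is for the zone $v$, the crew exchanges the contents of two zones of the current cell: $v$, and the zone that under $\Sigma$ holds the pebble from $t_r$.

Run $\Sigma'$, and then run $\Sigma$ backwards. Every move involves a member of an active crew, and the inserted operations leave the crews in place. So all these moves are legal.

If $\alpha$ is the permutation carried out by $\Sigma$ up to a given stop, the inserted transposition is $\alpha\,(t_r\ v)\,\alpha^{-1}$. The net effect is therefore the product of the transpositions $(t_r\ v)$, in the order of the stops. Those of different units commute. Finally, exchanging $t_r$ successively with $v_0,v_1,\dots,v_k,v_0$ carries out the cycle $(v_0\,v_1\cdots v_k)$ and fixes $t_r$. □

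### 4.3 Executing a plan when the crews are in place

**Proposition 4.5.** *Let $R$ be a set of depots with their crews in place. If $\pi$ fixes all crew zones and has an $O(K)$-plan from $R$, then $\pi$ can be carried out, up to a permutation of the blanks, in $O(K)$ steps.*

*Proof:* We first factor $\pi$ into sparse permutations. We then treat the short and the long cycles of each factor separately.

*Sparse factors.* Form a bipartite multigraph on two copies of the cells. For every moved zone $v$, put an edge from the cell of $v$ to the cell of $\pi(v)$. The two copies of a cell have equal degree. Add edges between them to make the multigraph $(\Delta+1)b$-regular, and split it into perfect matchings by König's theorem.

In matching $i$, a cell $Q$ either uses an added edge or has one original edge going out and one coming in. In the latter case, let $v_i(Q)$ be the zone of the outgoing edge. Let $\varphi_i$ send $v_i(Q)$ to $v_i(Q')$, where $Q'$ is the cell of $\pi(v_i(Q))$.

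The permutations $\varphi_i$ have disjoint supports, and their product sends every $v$ into the cell of $\pi(v)$. What remains of $\pi$ preserves every cell. It is a product of $O(1)$ permutations with at most one transposition per cell, all within the support of $\pi$.

It therefore suffices to carry out one factor $\varphi$, which moves at most two zones per cell. Project the plan to $\Gamma$. Every $v$ moved by $\varphi$ has a walk $P_v$ from its cell to the cell of $\varphi(v)$: either its projected walk or a one-vertex walk. After multiplying $K$ by a constant, these walks have size at most $K$, and
$$f=(\text{load of the walks }P_v)+(D+1)\mathbf 1_F$$
is $K$-supplied from the depot cells.

The *weight* of a cycle of $\varphi$ is the total size of its walks. A cycle is *light* if its weight is below $4K$, and *heavy* otherwise.

*Light cycles.* In each component of $\Gamma[F]$, take a spanning tree rooted at a depot cell. Its depth-first traversal visits each cell at most $D+1$ times. Insert the closed walk of every light cycle at a visit to the cell of one of its zones.

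Working backwards from the end, cut each resulting walk into pieces of size between $2K$ and $6K$, without splitting an inserted cycle. An initial piece of size less than $2K$ remains. The crew at the root traverses it and returns, so one application of Lemma 4.4 handles all the initial pieces.

The loads of the other pieces sum to at most $f$. Lemma 3.2, with $\varepsilon=2$, gives them distinct depots and an $O(K)$-bounded family of access walks. Each assigned crew follows its access walk, goes along its piece to the beginning, traverses the piece, and retraces its steps. A second application of Lemma 4.4 completes the light cycles.

*Heavy cycles.* Cut each heavy cycle into consecutive segments $v_0\to v_1\to\dots\to v_k$ of weight between $4K$ and $9K$. Here $v_k$ is the first zone of the next segment, which may be the same segment. Split the load of every segment into two equal halves and apply Lemma 3.2 with $\varepsilon=2$. Each segment receives two depots, a *worker* and a *lender*, and all these depots are distinct.

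Let $x$ be the depot zone of the lender, which holds a blank. Apply Lemma 4.4 twice, with only the workers active.

1. For every segment, carry out $(x\ v_0)$.
2. For every segment, carry out $(x\ v_1\cdots v_k)$.

In each application, the cycles are disjoint and involve at most three zones of a cell. The required walks use each segment and its two access walks $O(1)$ times.

The pebble from $v_0$ reaches $v_1$ by way of $x$, and the pebble from $v_i$ reaches $v_{i+1}$ for $0<i<k$. The zone $x$ receives the blank that the next segment placed on $v_k$. So the heavy cycles have been carried out, and the only other effect is a permutation of the lenders' blanks. In particular, all crews are in place for the next factor. □

### 4.4 Forming the crews

In general, the vacancies are not grouped into crews, and they end on different zones from those on which they start. We assemble the same crews from both ends of the instance.

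**Proposition 4.6.** *Let $|Z|\ge\kappa$ and $K\ge\max(1,\rho)$. If a permutation $\pi$ that solves the instance has an $O(K)$-plan from $Z$, then the instance has a schedule of $O(K)$ steps.*

*Proof:* Choose a maximal set of zones of $Z$ at pairwise distance more than $2\rho$, and grow a breadth-first forest from them. Each tree contains the ball of radius $\rho$ around its root, and hence at least $\kappa$ zones of $Z$. Every zone of $Z$ has depth at most $2\rho$.

Order the zones of $Z$ in each tree cyclically, in depth-first order. Call the tree paths between consecutive ones *links*. The links have size $O(K)$ and use each edge at most twice. Let $B_z$ consist of $z$ and its $\kappa-1$ successors.

Say that $z$ and $z'$ *conflict* if $B_z$ and $B_{z'}$ meet a common cell, or if $\pi(B_z)$ and $\pi(B_{z'})$ do. Each zone of $Z$ lies in $\kappa$ of the sets $B_z$, so the conflict graph has bounded degree. Let $R$ be a maximal independent set of this graph. Its zones lie in distinct cells.

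Every $z\in Z\setminus R$ conflicts with some $r\in R$. The two are joined by $O(1)$ links, at most two walks of the plan, and a path inside one cell. Each such part is used for $O(1)$ zones $z$. Hence $R$ reaches $Z$.

For each $r\in R$, fix an injection $\xi$ of $B_r$ into the cell of $r$, with $\xi(r)=r$. By the independence of $R$, Lemma 4.3 gives two schedules of $O(K)$ steps, which act as follows on each $u\in\bigcup_{r\in R}B_r$.

- $\Sigma_1$ starts from the initial placement and takes the blank on $u$ to $\xi(u)$. The required walks consist of links and a path inside a cell.
- $\Sigma_2$ starts from the destination placement and takes the blank on $\pi(u)$ to $\xi(u)$. The required walks are the same ones, preceded by the reverse of $P_u$ if $\pi$ moves $u$.

Let $\sigma_1$ and $\sigma_2$ be the permutations that they carry out. Then $\pi'=\sigma_2\pi\sigma_1^{-1}$ fixes every zone $\xi(u)$.

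By Lemma 3.1(b), $\sigma_1$ has an $O(K)$-plan from $Z$, and $\sigma_2$ has one from $\pi(Z)$. The walks $P_z$ show that $Z$ reaches $\pi(Z)$. By parts (a) and (c) of the lemma, $\pi'$ has an $O(K)$-plan from $Z$, and therefore from $R$.

Run $\Sigma_1$, which puts the crews in place. Carry out $\pi'$ by Proposition 4.5. Each agent $a$ is now on $\sigma_2(d_a)$, so running $\Sigma_2$ backwards completes the schedule. □

### 4.5 The complete algorithm

For an instance with at least $\kappa$ vacancies, the algorithm is as follows.

1. Find $w_R$ by solving (R1)–(R3) for $T=1,2,\dots$
2. Round the solution to a plan (Proposition 3.3).
3. Form the crews and execute the plan (Proposition 4.6), with $K=w_R+\rho$.

We have $w_R\le w^*=O(n^3)$. All weighted families of walks have polynomial size, since they arise from flow decompositions through a bounded number of the operations of Section 3.2. Randomness enters only through the Local Lemma, where it affects the running time but not the guarantee. We have thus proved the following.

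**Theorem 4.7.** *Let $H$ have maximum degree at most $\Delta$ and belong to class (A), (B) or (C). There is a constant $C$, depending only on $\Delta$ and on $\ell$ or $\lambda$, such that every instance with at least $\kappa$ vacancies satisfies*
$$w_R\ \le\ w^*\ \le\ C\,(w_R+\rho).$$
*A schedule that meets the upper bound can be computed in expected polynomial time. In class (C), $w^*=\Theta(w_R)$ for every instance with a vacancy.*

### 4.6 Isolated vacancies and the removal of the additive term

In class (B), a vacancy may be far from all the others. It must then work alone, and it is subject to a parity obstruction.

**Lemma 4.8.** *In class (B), a feasible instance with one vacancy can be solved with at most $c_2w^*$ moves, in expected polynomial time, for an integer constant $c_2\ge1$.*

*Proof:* Let $H^2$ join all zones at distance at most two in $H$. This graph has bounded degree and belongs to class (C). Theorem 4.7 gives a *virtual* schedule in $H^2$ with $O(w^*)$ moves. With each virtual move we record a path in $H$ of one edge (a *short* move) or two edges (a *long* move).

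For each zone $z$, fix a transposition $\tau_z$ of two other zones within distance two of $z$. We imitate the virtual schedule in $H$, maintaining this invariant: after $j$ long moves, with the blank on $z$, the real placement is the virtual one followed by $\tau_z^j$.

Consider the next virtual move $m=(z\ z')$, and let $j'$ be the updated count. Walk the real blank along the recorded path, which carries out a permutation $\tilde m$. The invariant is restored by
$$\tau_{z'}^{\,j'}\;m\;\tau_z^{\,j}\;\tilde m^{-1}.$$
This permutation fixes $z'$ and is supported within bounded distance of $z'$. It is even for both kinds of move. By Lemma 2.1, it takes $O(1)$ moves.

If the total number of long moves is even, we are done. Otherwise, the real schedule misses the target by one transposition, so its number of moves differs in parity from that of an optimal schedule. The two blank trajectories then form a closed walk of odd length $O(w^*)$. Breadth-first search from the final zone of the blank finds an odd cycle $z_0z_1\cdots z_k$ and a path to $z_0$, both of length $O(w^*)$. Extend the virtual schedule by moving the blank as follows.

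1. Follow the path to $z_0$, and then visit $z_k,z_{k-1},\dots,z_1,z_0$. This shifts the agents on $z_1,\dots,z_k$ cyclically, taking the last one to $z_1$.
2. For $i=0,\dots,k-2$, make a long move from $z_i$ to $z_{i+2}$ and a short move to $z_{i+1}$. This carries that agent past all the others, back to $z_k$.
3. Walk from $z_{k-1}$ down to $z_0$, and return along the path.

The extension restores every pebble, and it has $k-1$ long moves, which is an odd number. The imitation of the extended schedule is therefore exact. □

**Theorem 4.9.** *Let $H$ have maximum degree at most $\Delta$ and detour length at most $\lambda$. For every feasible instance, with any number and placement of agents, a schedule of makespan at most $C(\Delta,\lambda)\,w^*$ can be computed in expected polynomial time.*

*Proof:* Suppose first that $T=w^*$ is known. Call $z\in Z$ *isolated* if no other zone of $Z$ lies within distance $2c_2T$.

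In an optimal schedule, each blank stays within distance $T$ of its initial zone. So the moves of an isolated blank take place in the ball of radius $T$ around $z$, and no other move touches this ball. They carry out a permutation $\pi_z$ of the ball, which is determined by the destinations of the agents that start there.

Regard $\pi_z$ as a one-vacancy instance on $H$, treating all other pebbles as agents. Lemma 4.8 carries it out with at most $c_2T$ moves, all within distance $c_2T$ of $z$. These larger balls are disjoint, so all isolated blanks can work simultaneously.

Afterwards, replace the isolated blanks by fictitious agents that are already at their destinations. The remaining moves of the optimal schedule solve the resulting instance in at most $T$ steps. If that instance has no vacancy, it is already solved. Otherwise it has $\rho\le2c_2T$ for $\kappa=2$, and Theorem 4.7 solves it in $O(T)$ steps.

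Finally, try every $T$ up to the $O(n^3)$ bound of Section 2.3. Discard the attempts that fail or return an invalid schedule, and keep the shortest of the rest. □

## 5 Examples

### 5.1 The gap left by the original coupling constraints

The Lagrangian relaxation of [3] amounts to giving each agent a distribution on walks and imposing the coupling constraints on the marginals $x_{a,v,t}$. Transcribed to the setting of Section 2.1, its two traffic constraints read
$$\sum_a x_{a,v,t}\le1,\qquad x_{a,u,t}+x_{a,v,t+1}+\sum_{a'\ne a}x_{a',v,t}\le2\quad(uv\in E).\tag{1}$$
Let $w_L$ be the least horizon for which these can be satisfied.

**Proposition 5.1.** *Every network $H$ of class (C) has an instance with $w^*=\Omega(n)$ and $w_L=O(\operatorname{diam}H)$.*

*Proof:* Leave one zone $z$ vacant, and take a matching of $N=\Omega(n)$ edges in $H-z$. The agents on each matched pair must exchange places, and all other agents must end where they start. Only one move is possible per step, so $w^*\ge2N$.

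A single pair can be exchanged in $O(\operatorname{diam}H)$ steps: bring the blank next to it, apply Lemma 2.1, and return. Pad these $N$ schedules to equal length and average them. The average satisfies (1). At its end, each matched agent is on its destination with probability $1/N$, and on its start otherwise.

From then on, raise this probability by $\varepsilon_{t+1}=\min(1,2\varepsilon_t)$, using the matching edges. The first constraint of (1) continues to hold. For $(u,v)=(s_a,d_a)$, the second reads $2(1-\varepsilon_t)+\varepsilon_{t+1}\le2$. For the reverse pair, it reads $2\varepsilon_t+1-\varepsilon_{t+1}\le2$. Both hold, and in every other case one of the first two terms vanishes.

After $\lceil\log_2N\rceil=O(\operatorname{diam}H)$ further steps, all agents have arrived. □

For a square-grid guidepath, this gives $w^*/w_L=\Omega(\sqrt n)$. On the same network, $w^*/w_R=O(1)$ for every feasible instance.

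### 5.2 Routing on expanders

Plans can also be written down directly. Say that $H$ has *expansion* $\phi$ if at least $\phi|X|$ edges leave every set $X$ of at most $n/2$ zones. In this subsection, constants depend on $\Delta$ and $\phi$.

**Proposition 5.2.** *For fixed $\Delta$ and $\phi>0$, there is a constant $\kappa$ such that, on a network with maximum degree at most $\Delta$ and expansion $\phi$, every instance with $h\ge\kappa$ vacancies has $w^*=O((n/h)\log n)$. For $h\le n/2$, some instance needs $\Omega((n/h)\log n)$ steps.*

*Proof:* For large $n$, the corridor length is at most $2/\phi$, so $H$ belongs to class (A). Consider the random walk that crosses each incident edge with probability $1/(2\Delta)$ and otherwise stays. Its matrix $M$ is doubly stochastic. By Cheeger's inequality, there is a $\tau=O(\log n)$ with $M^\tau(u,v)\ge1/(2n)$ for all $u,v$.

Let $\pi$ be any permutation that solves the instance. As in [19], route each $v$ to $\pi(v)$ through a uniformly random zone. For the two halves, use $\tau$-step random walks from $v$ and from $\pi(v)$, conditioned to end at that zone. The law of each half is at most twice that of an unconditioned walk, so the expected load is at most $4(\tau+1)$. The rounding theorem gives walks $P_v$ of load at most $6(\tau+1)$. Take $F=V$.

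Put $K=14(\tau+1)n/h$, and let each vacancy send weight $K$ along a $\tau$-step random walk. Every zone receives at least $7(\tau+1)$, and the load is at most $K(\tau+1)\le K^2$. Discarding the excess gives a $K$-plan. Since $\rho\le\tau$, Proposition 4.6 applies.

For the lower bound, random destinations have expected total distance $\Omega(n\log n)$, and a step contains at most $h$ moves. □

Random cubic graphs are expanders with high probability [2]. At any fixed agent density below one, McManamon and Yu [13] bound their worst-case makespan between $\Omega(\log n)$ and $O(\log^3n)$, and leave this gap open. Their model permits all of our steps, so Proposition 5.2 shows that the answer is $\Theta(\log n)$.

## 6 Discussion

Exact optimization is NP-hard already on a grid with one vacancy, by a result of Ratner and Warmuth [16]. They also gave a constant-factor approximation for that case. Theorem 4.9 extends it to any number of vacancies moving in parallel, and to all bounded-degree networks with bounded detours.

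Other constant-factor results concern different motion rules. Demaine et al. [4] treat rectangular grids on which agents may follow each other and rotate around full cycles. There the makespan is proportional to the largest distance, and vacancies are not needed. Gozon and Yu [8] allow any number of blanks on a grid, with straight rows of tiles sliding together, and their approximation guarantees are for random instances. For general maps, Wang and Botea [20] used a detour condition like ours to obtain completeness guarantees. McManamon and Yu [13] deliver vacancies to many local exchanges in parallel, and they bound the worst case over all instances.

Several of our ingredients have established precedents.

- Combining the rounding theorem with packet routing is due to Srinivasan and Teo [18].
- The coins of Section 3.3 are a localized form of the moat-growing argument for Steiner trees [7].
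- Cutting a tree into pieces and matching them to depots follows Even et al. [5].
- Making an exchange and then undoing its preparation is a standard device; see [1, 12, 13].
- The random delays and frames of Lemma 4.2 come from [11]. Some structural assumption is natural there, since general job shops admit no schedule linear in congestion and dilation [6].

The new elements are the relaxation, the rounding of each path together with the supply of vacancies that serves it, the timetables for tours with dispersed stops, and the use of borrowed blanks to divide long cycles among crews.

Our constants are very large, and the algorithm is not meant for direct use. The relaxation itself is of the same computational type as that of [3]. The approximation guarantees do not cover unbounded degrees or corridors, irreversible agents, agents frozen at their destinations, or motion rules that permit following.

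## 7 Conclusions

For reversible agents that may leave their destinations, the minimum makespan on a bounded-degree network with bounded detours can be approximated within a constant factor at every density. In the edge-zone model with short cycles, a separable relaxation provides both a bound and a schedule of this quality, once it accounts for the travel of the vacancies.

Three questions remain open here: whether the constants can be made practical, what the best dependence on the corridor length is, and whether similar guarantees hold for the multi-leg trips with interacting agents that motivated [3].
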